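# On k-max registration: the time needed to match point sets under motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ integer points in fixed dimension $d\ge 2$ are to be moved and matched so that the $k$th largest Euclidean distance between partners is minimal. We determine the exponent of this problem for rigid motions, where it is $d(d+1)$, and for translations with $d\ge 3$, where it is $2d$. The upper bounds come from a randomized bisection algorithm whose running time is polynomial in the bit length of the coordinates. The lower bounds assume the randomized Strong Exponential Time Hypothesis and hold already for $k=1$. For translations of the plane we place the exponent between $4$ and $4.372$.

*Keywords:* Combinatorial optimization, k-max objective, Bottleneck assignment, Point set registration, Fine-grained complexity

## 1. Introduction

Let $d\ge2$ be fixed, and let $A,B\subset\mathbb Z^d$ be sets of $n$ points whose coordinates have at most $L$ bits. Let $\mathcal G$ be either the group of translations or the group of orientation-preserving rigid motions of $\mathbb R^d$. Its dimension is $D=d$ or $D=d(d+1)/2$, respectively. An *assignment* is a bijection $\pi:A\to B$. For $1\le k\le n$, the operator $k$-max selects the $k$th largest entry of a list. We study the *registration problem*

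$$(k\mathrm{REG})\qquad \min_{g\in\mathcal G}\ \min_{\pi}\ \underset{a\in A}{k\text{-max}}\ \|g(a)-\pi(a)\|,$$

where the norm is Euclidean. Its optimal value is denoted by OPT. An assignment is *optimal* if it attains OPT together with some motion.

Gorski and Ruzika [14] introduced the $k$-max objective for general combinatorial problems and reduced it by bisection to sum problems with binary costs. A multiobjective version appears in [13]. The motivation in [14] is image registration, where two data sets must be brought into a common frame and $k-1$ pairs are discarded as outliers. The method of [14] finds the assignment once the frame is known. In ($k$REG) the frame has to be found as well.

For a fixed motion, the planar bottleneck case $k=1$ can be solved in time $O(n^{4/3+\varepsilon})$ [9]. With a free motion this case is the *approximate congruence* problem of Alt, Mehlhorn, Wagener and Welzl [2]. They decide it in the plane in time $O(n^6)$ for translations and $O(n^8)$ for rigid motions. Efrat, Itai and Katz [12] optimize over planar translations in time $O(n^5\log^2 n)$, and their technique saves a factor of about $n$ for rigid motions too. The version with outliers is also known as the *largest common point set* problem. Ambühl, Chakraborty and Gärtner [3] solve it for rigid motions of $\mathbb R^3$ in time $O(n^{32.5})$. Faster methods exist if the distance threshold may be relaxed [16], and a sum objective is treated in [5]. We know of no better published exact bounds and of no comparable lower bounds.

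The standard exact approach visits the $O(n^{2D})$ cells of an arrangement in the space of motions and updates a matching in each cell. We show that for $D\ge3$ the matchings cost almost nothing beyond the number of cells. We also show that the factor $n^{2D}$ is necessary under the Strong Exponential Time Hypothesis for randomized algorithms (SETH) [18]. Table 1 summarizes Theorems 5 and 8. Planar translations are the one case in which a gap remains. It closes if the matrix multiplication exponent $\omega<2.372$ equals $2$.

**Table 1.** Exponents of $n$, up to an arbitrary $\varepsilon>0$. Upper bounds are randomized and omit a factor $L^{O(1)}$. Lower bounds assume SETH.

| Motions | Earlier | Upper bound | Lower bound |
|---|---|---|---|
| Translations of $\mathbb R^2$ | $5$ | $2+\omega$ | $4$ |
| Translations of $\mathbb R^d$, $d\ge3$ | – | $2d$ | $2d$ |
| Rigid motions of $\mathbb R^2$ | $7$ (decision) | $6$ | $6$ |
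| Rigid motions of $\mathbb R^3$ | $32.5$ (decision) | $12$ | $12$ |
| Rigid motions of $\mathbb R^d$ | – | $d(d+1)$ | $d(d+1)$ |

The closest lower bound is that of Bringmann, Künnemann and Nusser [6], who prove a conditional $n^{4-o(1)}$ bound for the discrete Fréchet distance under planar translations. We borrow their idea of encoding two indices in one degree of freedom. Their inputs are ordered curves, whereas our gadget has to work with unordered sets and withstand rotations. Conditional lower bounds for the Hausdorff and earth mover's distances under translation appear in [7,8].

Our algorithm combines the rank formulation of matching [20], matrix updates with lookahead [19,21] and polynomial partitioning [1,15]. It alternates between dividing and simplifying, in the manner of Chan [10].

## 2. Algorithm

As in [14], we bisect on the objective value. We parametrize motions by $y\in\mathbb R^D$. For translations let $g_y(x)=x+y$. For rigid motions let $y=(K,t)$, where $K$ is skew-symmetric, and let

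$$g_y(x)=(I+K)(I-K)^{-1}x+t.$$

These motions are dense in $\mathcal G$. For a rational threshold $\tau$ define

$$f_{ab}(y)=\det(I-K)^2\,\bigl(\tau-\|g_y(a)-b\|^2\bigr),\qquad (a,b)\in A\times B,$$

omitting the determinant for translations. Each $f_{ab}$ is a nonzero polynomial of bounded degree.

Let $G(y)$ be the bipartite graph of all pairs with $f_{ab}(y)>0$, and let $\nu(y)$ be its matching number. Since the inequalities are strict,

$$\mathrm{OPT}^2<\tau\iff \max_y\nu(y)>n-k.\tag{1}$$

For fixed $y$, the number $n-\nu(y)$ is the optimal value of the binary sum problem of [14]. We must optimize it over all $y$.

Choose a prime $p$ and independent uniform elements $x_{ab}\in\mathbb F_p$. For $J\subseteq A\times B$, let $X(J)$ be the matrix with entry $x_{ab}$ at each $(a,b)\in J$ and zeros elsewhere. Its rank is at most the matching number of $J$. For any fixed $J$, equality holds with probability at least $1-n/p$ [20].

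We use a standard property of cylindrical algebraic decomposition (CAD) [4]. For a fixed number of variables and a fixed degree, it runs in polynomial time. On inputs with $O(L)$-bit coefficients, all polynomials it produces have bounded degree and $O(L)$-bit coefficients, however many input polynomials there are.

The first lemma divides the parameter space. It is the algorithmic form [1] of Guth's theorem [15]. We recall the argument because we need the bit sizes.

**Lemma 1.** *Fix $D$ and a degree bound. There is a constant $C$ such that the following holds for every fixed $r\ge2$. Given $m$ nonzero polynomials of that degree on $\mathbb R^D$ with $O(L)$-bit integer coefficients, one can compute in expected time $mL^{O(1)}$ at most $Cr^D$ open sets with dense union. On each set, all but at most $m/r$ of the polynomials have a known, constant, nonzero sign. Each set is described by $O(1)$ integer polynomials of bounded degree with $O(L)$-bit coefficients.*

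**Proof.** By Guth's theorem, for every finite family of such polynomials there is a nonzero polynomial $P$ of degree $O(r)$ such that each component of $\{P\ne0\}$ meets at most a fraction $1/(2r)$ of their zero sets. Repeated zero sets are harmless, since they can be made distinct by adding an isolated point. There are $O(r^D)$ components.

These components have bounded description complexity. The subfamilies they cut out therefore form a set system of bounded VC-dimension. So, with probability at least $1/2$, a random sample of constant size estimates all the fractions within $1/(2r)$.

Find $P$ for such a sample by quantifier elimination, test its components against all $m$ polynomials, and repeat if the test fails. The components result from an algebraic computation of constant size on the sample, which gives the bound on their descriptions. □

The second lemma removes the part of a matrix that no longer changes.

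**Lemma 2.** *Let $Y$ be a matrix with at most $s$ rows and columns, in which at most $m$ rows and $m$ columns are marked. With $O(s^{\omega+\varepsilon})$ field operations one can find an integer $h$ and a matrix $Y'$ with at most $\min\{s,2m\}$ rows and columns, including the marked ones, such that*

$$\operatorname{rank}(Y+Z)=h+\operatorname{rank}(Y'+Z)$$

*for every $Z$ supported on the intersection of the marked rows and columns.*

**Proof.** In the block formed by the unmarked rows and unmarked columns, choose a largest nonsingular submatrix, of order $h$. Pass to its Schur complement. This lowers the rank by $h$, commutes with the addition of $Z$, and makes the rest of that block zero.

The remaining unmarked columns do not depend on $Z$ and are supported on the marked rows. Keep a basis of them, which has at most $m$ elements. Do the same for the unmarked rows. Fast Gaussian elimination [17] gives the time bound. □

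The third lemma tells us when to stop the bisection. For nonempty $M\subseteq A\times B$ put

$$v(M)=\min_{g\in\mathcal G}\ \max_{(a,b)\in M}\|g(a)-b\|^2 .$$

Then $\mathrm{OPT}^2$ is the least $v(M)$ over matchings $M$ with $|M|>n-k$.

**Lemma 3.** *There is a constant $c\ge2$, depending only on $d$, such that distinct values of $v$ differ by more than $2^{-cL}$.*

**Proof.** Write $g(x)=Rx+t$. Consider a CAD in the variables $(\tau,R,t)$ for the equations of $\mathcal G$ and the polynomials $\tau-\|Ra+t-b\|^2$, with the $\tau$-axis as its base. The interval $[v(M),\infty)$ is the projection of a union of cells. Hence $v(M)$ is a root of a nonzero integer polynomial of bounded degree with $O(L)$-bit coefficients. The root separation bound [4], applied to the product of two such polynomials, proves the claim. □

In Algorithm 1, a call of SEARCH receives an open region $W$, a set $U$ of undecided pairs, and a compressed matrix $Y$ with rank offset $h$. The **while**-loop has $T=O(L)$ iterations, and we take a prime $p$ between $n^2T$ and $2n^2T$.

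**Algorithm 1** Bisection algorithm for ($k$REG)

```
Input:  Point sets A, B and a rank k.
Output: A motion g and an assignment π.
 1: LB ← 0;  UB ← 1 + max ‖a − b‖²
 2: g ← identity;  M ← any assignment
 3: while UB − LB > 2^(−cL) do
 4:    τ ← (LB + UB)/2;  draw new values x_ab
 5:    y ← a point of largest value reported by SEARCH(R^D, A×B, 0, 0)
 6:    M' ← a maximum matching of G(y)
 7:    if |M'| > n − k then UB ← τ; g ← g_y; M ← M'
 8:    else LB ← τ
 9: return g and any assignment π containing M

SEARCH(W, U, Y, h)
10: if U = ∅ then
11:    if W ≠ ∅, report a rational point of W with value h + rank Y
12: else for each set W' given by Lemma 1 for (f_e : e ∈ U) do
13:    U⁺ ← pairs of U known to be positive on W'
14:    U' ← pairs of U whose sign on W' is undecided
15:    (Y', h') ← Lemma 2 for Y + X(U⁺), marking rows and columns that meet U'
16:    SEARCH(W ∩ W', U', Y', h + h')
```

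**Theorem 4.** *With probability at least $1-1/n$, Algorithm 1 returns an optimal assignment $\pi$ and a motion $g$ such that $(g,\pi)$ has objective value at most $\mathrm{OPT}+2^{-L}$.*

**Proof.** Consider a call of SEARCH. Let $E$ be the union of the sets $U^+$ on the path leading to it. Throughout $W$, the polynomial $f_e$ is positive for $e\in E$ and negative for $e\notin E\cup U$. We claim that

$$\operatorname{rank}X(E\cup J)=h+\operatorname{rank}(Y+X(J))\qquad\text{for all }J\subseteq U.\tag{2}$$

*Initialization:* At the root we have $E=\emptyset$, $Y=0$ and $h=0$.

*Maintenance:* For $J\subseteq U'$, apply (2) to $U^+\cup J$ and then Lemma 2 to $Z=X(J)$.

*Termination:* Each call divides $|U|$ by at least $r$. At a leaf, $G(y)=E$ for all $y\in W$, and the reported value is $\operatorname{rank}X(E)\le\nu(y)$.

Edges of $G(y)$ survive small changes of $y$. Thus $\nu$ has a maximizer $y^*$ at which no $f_e$ vanishes, and we fix one independently of the random choices. The graph is constant near $y^*$. The leaf regions have dense union, so some nonempty leaf has $E=G(y^*)$. With probability at least $1-n/p$ this leaf reports the value $\nu(y^*)$, and then line 5 selects a maximizer of $\nu$. With probability at least $1-1/n$ this happens in every iteration.

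In that event, (1) shows that the loop maintains

$$\mathrm{LB}\le\mathrm{OPT}^2\le v(M)\le\max_{(a,b)\in M}\|g(a)-b\|^2<\mathrm{UB}.$$

At the end, Lemma 3 gives $v(M)=\mathrm{OPT}^2$, so $\pi$ is optimal. The value of $(g,\pi)$ is at most $(\mathrm{OPT}^2+2^{-cL})^{1/2}\le\mathrm{OPT}+2^{-L}$. □

**Theorem 5.** *For fixed $d\ge2$ and $\varepsilon>0$, and a suitable constant $r$, the expected running time of Algorithm 1 is*

$$O\bigl(n^{\max\{2D,\;D+\omega\}+\varepsilon}\bigr)\,L^{O(1)}$$

*for every $k$. For $D\ge3$ this is $O(n^{2D+\varepsilon})L^{O(1)}$.*

**Proof.** Put $m=n^2/r^j$. At depth $j$ there are at most $C^j(n^2/m)^D$ calls, each with $|U|\le m$. The depth is at most $2\log_r n+1$, so $C^j=O(n^{\varepsilon/3})$ if $r$ is large enough.

An inner call has $O(1)$ children and a matrix of order at most $\min\{n,2m\}$. Up to a factor $n^{\varepsilon}L^{O(1)}$, the inner calls therefore cost

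$$\max_{1\le m\le n^2}\ (n^2/m)^D\bigl(m+\min\{n,m\}^{\omega}\bigr).$$

The first summand contributes at most $n^{2D}$. The second is largest at $m=1$ or $m=n$, where it contributes $n^{2D}$ or $n^{D+\omega}$.

There are $O(n^{2D+\varepsilon/3})$ leaves. Each leaf region is open and is described by $O(\log n)$ polynomials. A CAD tests it for emptiness and finds a rational point in time $(L\log n)^{O(1)}$. Line 6 takes time $O(n^3)L^{O(1)}$, and there are $O(L)$ iterations. □

For $D\ge3$ the same bound results with ordinary cubic Gaussian elimination.

## 3. Lower bound

We reduce from the orthogonal vectors problem with $2D$ lists. Its input consists of vectors

$$\varphi^\mu_x,\ \psi^\mu_y\in\{0,1\}^q\qquad(1\le\mu\le D,\quad 0\le x,y<N),$$

where $q=\lceil\log^2N\rceil$. The question is whether there are indices $x_\mu,y_\mu$ with

$$\prod_{\mu=1}^D\varphi^\mu_{x_\mu}[c]\,\psi^\mu_{y_\mu}[c]=0\qquad\text{for }c=1,\dots,q.\tag{3}$$

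Under SETH this cannot be decided in time $O(N^{2D-\varepsilon})$ for any $\varepsilon>0$ [11,22].

Each degree of freedom of the motion will encode one number $Nx_\mu+y_\mu$. We first construct an instance with real coordinates and distance threshold $1$, and scale it at the end.

**Coordinates of a motion.** We fix $D$ lines $\ell_\mu=o_\mu+\mathbb Rh_\mu$ with $\|h_\mu\|=1$. For translations these are the coordinate axes, with $o_\mu=0$. For rigid motions we add, for each $j<l$, the line with base point $e_j$ and direction $(e_l-e_j)/\sqrt2$. No two of the lines are parallel.

The linear map

$$(\Omega,t)\mapsto\bigl(\langle\Omega o_\mu+t,h_\mu\rangle\bigr)_{\mu=1}^D\tag{4}$$

is invertible, where $\Omega$ is skew-symmetric, or zero for translations. Indeed, the axes determine $t$, and the remaining lines give $(\Omega_{lj}+t_l-t_j)/\sqrt2$.

Choose large constants $H,C_1,C_2,C_3$, in this order and depending only on $d$. Put

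$$S=10(q+3)H,\qquad\kappa=C_1N^2S,\qquad\Lambda=C_2\kappa,\qquad\eta=\frac1{C_3N^2\Lambda^2}.$$

For a motion $g$ define

$$s_\mu(g)=\langle g(o_\mu)-o_\mu,h_\mu\rangle/\eta .$$

We call $g$ *small* if $\|g(x)-x\|\le\eta\Lambda/4$ whenever $\|x\|\le S$. A pair $(a,b)$ is *short* if $\|g(a)-b\|\le1-\eta/10$, and *long* if $\|g(a)-b\|>1$. All estimates below allow each point to be perturbed by $\eta/1000$.

**Anchors.** Let $z_j=jSe_j$ for $j\le d$, and let $z_{d+1}=-(d+1)Se_1$. At each of these points $z$ we place an *anchor*. It consists of the $2d$ points $z\pm\eta e_l$ of $A$ and the $2d$ points $z\pm(1-\eta\kappa)e_l$ of $B$. All other points form the *main part*. It will lie in the ball of radius $S/10$ about the origin and contain more than $2d$ points of each set.

**Lemma 6.**

*(i) If $g$ admits an assignment without long pairs, then $g$ is small, and the assignment maps the main part to itself.*

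*(ii) For all $s_1,\dots,s_D\in[0,N^2]$ there is a small $g\in\mathcal G$ with $|s_\mu(g)-s_\mu|\le0.01$ for every $\mu$, under which all pairs within each anchor are short.*

**Proof.** (i) Such an assignment changes mutual distances by at most $2$. The main part and the anchors have diameter at most $S/5$ and are at least $S/2$ apart. Hence the assignment permutes these groups. It fixes the main part because of its size, and then each anchor because of its distance from the main part.

The point $z\pm(1-\eta\kappa)e_l$ is therefore within $1+2\eta$ of $g(z)$. Using both signs gives $|\langle g(z)-z,e_l\rangle|\le\eta(\kappa+2)$. The map $g(x)-x$ is affine, and each $x$ with $\|x\|\le S$ is an affine combination of the $z_j$ with bounded coefficients. So $g$ is small if $C_2$ is large.

(ii) Choose $(\Omega,t)$ whose image under (4) is $(\eta s_\mu)_\mu$, and put $g(x)=e^\Omega x+t$. Both $\|\Omega\|$ and $\|t\|$ are $O(\eta N^2)$. Hence $s_\mu(g)=s_\mu+O(\eta N^4)$. Every point of norm at most $(d+2)S$ moves by $O(\eta N^2S)\le\eta\kappa/2$. The claims follow. □

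**Verniers.** Let $U=\{u_1<\dots<u_m\}$ and $V=\{v_1<\dots<v_{m'}\}$ be sets of at most $N$ integers of absolute value at most $N^2$. We build a gadget with $O(N)$ points that tests whether $s=s_\mu(g)$ is close to the difference set $V-U$. That set may have $N^2$ elements. We call the gadget a *vernier*.

Its points cluster around the vertices of an octagon with unit sides. Put

$$p_0=(0.3,0),\qquad p_1=(1.3,0),\qquad p_3=(-0.3,1).$$

Let $p_2\approx(0.676,0.781)$ be at distance $1$ from both $p_1$ and $p_3$, and let $p_{j+4}=-p_j$. Consecutive sides are not parallel. Nonconsecutive vertices of opposite parity are more than $1.1$ apart. The sides $p_0p_1$ and $p_4p_5$ lie on one line and point in opposite directions.

Place a congruent copy of the octagon in $\mathbb R^d$ so that this line is $\ell_\mu$ and $p_1-p_0=h_\mu$. Even vertices carry points of $A$, and odd vertices carry points of $B$. The points at $p_1,p_2,p_3,p_4$ have indices $0,\dots,m'$. Those at $p_5,p_6,p_7,p_0$ have indices $0,\dots,m$.

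Orient each side from its even to its odd vertex. A point at the vertex $p$ has the form $p+\eta\xi$, with $\xi$ parallel to the plane of the octagon. Its *label* on an incident side is the inner product of $\xi$ with the direction of that side. Its two labels can be prescribed independently. Put $u_0=v_0=-\Lambda$ and $u_{m+1}=v_{m'+1}=\Lambda$, and prescribe the labels as follows.

| Side | Label of the $A$-point $i$ | Label of the $B$-point $j$ |
|---|---|---|
| $p_0p_1$ | $u_{i+1}-0.7$ | $v_j$ |
| $p_4p_5$ | $v_{i+1}-0.7$ | $u_j$ |
| the other six | $(2i+1)\Lambda$ | $2j\Lambda$ |

Finally, add two points. The *source* is a copy of point $0$ at $p_2$, and the *sink* is a copy of point $m$ at $p_7$. Shift each copy by $\eta/200$ to keep all points distinct. The vernier has equally many points in $A$ and in $B$.

**Lemma 7.** *Let $g$ be small and $s=s_\mu(g)$.*

*(i) Without its source and sink, the vernier has a perfect matching of short pairs.*

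*(ii) If $s$ is within $1/2$ of $V-U$, then every perfect matching of the vernier contains a long pair.*

*(iii) If $s$ is at distance at least $0.9$ from $V-U$, then the vernier has a perfect matching of short pairs.*

**Proof.** Write $g(x)=Rx+t$. Smallness gives $\|R-I\|\le\eta\Lambda/(2S)$, and all offsets satisfy $\|\xi\|=O(N\Lambda)$. Pairs that do not belong to a side of the octagon are long.

Let $a$ and $b$ have labels $\alpha$ and $\beta$ on the side from $p$ to $p'$. Expanding the norm at the unit vector $p'-p$ gives

$$\|g(a)-b\|=1+\eta(\beta-\alpha)-\langle g(p)-p,\,p'-p\rangle+O(\eta^2N^2\Lambda^2).$$

If $p=o_\mu+\lambda h_\mu$ with $|\lambda|\le S$, then orthogonality of $R$ gives

$$\langle g(p)-p,h_\mu\rangle=\eta s-\tfrac\lambda2\|(R-I)h_\mu\|^2=\eta s+O(\eta^2\Lambda^2).$$

For large $C_3$, and including all shifts and perturbations, we obtain

$$\bigl|\,\|g(a)-b\|-1-\eta(\beta-\alpha-\sigma)\bigr|\le\eta/50.\tag{5}$$

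Here $\sigma=s$ on $p_0p_1$, $\sigma=-s$ on $p_4p_5$, and $|\sigma|\le\Lambda/4$ on every side. So a pair is short if $\beta-\alpha-\sigma\le-0.2$, and long if $\beta-\alpha-\sigma\ge0.2$.

On the other six sides, the $A$-point $i$ and the $B$-point $j$ consequently form a short pair if $j\le i$ and a long pair otherwise. On $p_0p_1$ and $p_4p_5$, every pair containing the first $B$-point or the last $A$-point is short.

(i) Match equal indices on the sides $p_1p_2$, $p_3p_4$, $p_5p_6$ and $p_7p_0$. Call this matching $M_0$.

(ii) Suppose $|v_j-u_i-s|\le1/2$, where $1\le i\le m$ and $1\le j\le m'$. Take the source, the points of index below $j$ at $p_2$ and $p_4$, and the points of index below $i$ at $p_6$ and $p_0$. These are $2i+2j+1$ points of $A$. We have

$$v_j-u_i+0.7-s\ge0.2\qquad\text{and}\qquad u_i-v_j+0.7+s\ge0.2.$$

To avoid long pairs, their partners must therefore have index below $j$ at $p_1$ or $p_3$, or index below $i$ at $p_5$ or $p_7$. The sink is not such a point, so only $2i+2j$ partners are available.

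(iii) Consider $M_0$-alternating paths of short pairs that start at the source. They reach the points of index $0$ at $p_4$ and at $p_0$. Whenever they reach an index at $p_1$, they reach the same index at $p_4$. The same holds for $p_5$ and $p_0$.

Let $i$ and $j$ be the largest indices reached at $p_0$ and $p_4$, respectively. Suppose that $i<m$ and $j<m'$.

*Case 1:* $v_{j+1}-u_{i+1}\le s-0.9$. Then point $i$ at $p_0$ and point $j+1$ at $p_1$ form a short pair. This contradicts the choice of $j$.

*Case 2:* $v_{j+1}-u_{i+1}\ge s+0.9$. Then point $j$ at $p_4$ and point $i+1$ at $p_5$ form a short pair. This contradicts the choice of $i$.

Thus $i=m$ or $j=m'$. If $i=m$, all points at $p_1$ are reached, so $j=m'$ in either case. Then point $m$ is reached at $p_5$ and at $p_6$, and from there the sink. Augmenting $M_0$ proves the claim. □

**Theorem 8.** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. For neither of the two groups can a randomized algorithm compute OPT within additive error $1$ in time $O(n^{2D-\varepsilon})$. This holds even for $k=1$ and integer coordinates of $O(\log n)$ bits.*

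**Proof.** *Construction.* For every $c\le q$ and $\mu\le D$, place a vernier on $\ell_\mu$ with center $o_\mu+cHh_\mu$ and with

$$V=\{Nx:\varphi^\mu_x[c]=1\},\qquad U=\{-y:\psi^\mu_y[c]=1\}.$$

For $0\le x,y<N$ we then have

$$Nx+y\in V-U\iff\varphi^\mu_x[c]\,\psi^\mu_y[c]=1.\tag{6}$$

Next, place two isolated unit sides on each line $\ell_\mu$, near $o_\mu+(q+1)Hh_\mu$ and $o_\mu+(q+2)Hh_\mu$. Each carries one point of $A$ and one of $B$, which we call a *range pair*. The first has direction $h_\mu$ and labels $\alpha=0$, $\beta=-1/4$. The second has direction $-h_\mu$ and labels $\alpha=0$, $\beta=-N^2+3/4$.

Estimate (5) applies to these sides. For small $g$, both range pairs are short if $-0.01\le s_\mu(g)\le N^2-0.99$. If neither is long, then $-1/2<s_\mu(g)<N^2-1/2$.

Finally, join the $D$ verniers of each coordinate $c$ by two trees $T_c$ and $T'_c$. Their nodes are single points that alternate between $A$ and $B$.

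- $T_c$ has $D$ leaves, all in $B$, one at distance $0.8$ from the vertex $p_2$ of each vernier. Its branch nodes belong to $A$.
- $T'_c$ has $D$ leaves, all in $A$, one at distance $0.8$ from each vertex $p_7$. Its branch nodes belong to $B$.

Adjacent tree nodes are between $0.7$ and $0.9$ apart. Apart from its neighbors and these attachments, every tree node is more than $1.1$ away from all points of the opposite set.

Such a layout exists for large $H$. The vertices $p_2$ and $p_7$ lie on the convex hull of their octagon and are more than $0.8$ from its other vertices. A branch that leaves along an outer normal therefore has the required clearance. Draw both trees in the shell $(c-\frac13)H<\|x\|<(c+\frac13)H$, with branch nodes of degree three and angles of $120^\circ$. In the plane, $T_c$ runs on the inner side of the verniers and $T'_c$ on the outer side. For $d\ge3$ crossings can always be avoided. Then subdivide the curves, using the freedom in the spacing to obtain the required parities.

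Counting edges shows that $T_c$ has $D-1$ more nodes in $B$ than in $A$. The reverse holds for $T'_c$. Including the anchors, we get $|A|=|B|=n=O(Nq+q^2)$. Under a small motion, tree edges and attachment pairs are short, and all other pairs involving a tree node are long.

*If (3) has a solution, then some motion admits an assignment of short pairs.* Apply Lemma 6(ii) with $s_\mu=Nx_\mu+y_\mu$. This takes care of the anchors and the range pairs.

For each $c$, choose $\mu$ with $\varphi^\mu_{x_\mu}[c]\psi^\mu_{y_\mu}[c]=0$. By (6) and Lemma 7(iii), the corresponding vernier can be matched internally. In the other $D-1$ verniers use Lemma 7(i), and match the source and the sink to the attached leaves.

Root $T_c$ at its one unused leaf and match each of its $A$-nodes to its parent. The root and the inner $B$-nodes have exactly one child each, so this covers all remaining nodes. Treat $T'_c$ symmetrically.

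*If some motion $g$ admits an assignment without long pairs, then (3) has a solution.* By Lemma 6(i), $g$ is small. The range pairs must be matched, so an integer nearest to $s_\mu(g)$ has the form $Nx_\mu+y_\mu$ with $0\le x_\mu,y_\mu<N$.

Fix $c$. All $A$-nodes of $T_c$ are matched inside $T_c$, so only $D-1$ of its $B$-nodes are matched outside. Hence one of its $D$ leaves is matched inside the tree. The $A$-points of the vernier at that leaf have no other outside partner, so this vernier is matched internally. Lemma 7(ii) and (6) give $\varphi^\mu_{x_\mu}[c]\psi^\mu_{y_\mu}[c]=0$ for its index $\mu$. This proves (3).

*Scaling.* Let $\rho=\lceil1000d/\eta\rceil$. Round all points to $\rho^{-1}\mathbb Z^d$ and multiply by $\rho$. The points remain distinct and have $O(\log n)$-bit coordinates. If (3) is solvable, then $\mathrm{OPT}\le\rho-100$. Otherwise $\mathrm{OPT}>\rho$. The construction takes time $N(\log N)^{O(1)}$, so the excluded algorithm would contradict SETH. □

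Outliers can be added to this instance without changing the answer. First add $k-1$ points to $B$, each farther from all other points of $B$ than $\operatorname{diam}A+2\rho$. Then add $k-1$ points to $A$, each farther from all other points of $A$ than the new $\operatorname{diam}B+2\rho$. A matching of at least two pairs with distances at most $\rho$ cannot use a new point of $A$, and hence cannot use a new point of $B$. The new points thus consume exactly the $k-1$ permitted outliers.

## 4. Example

Consider the vernier with $U=\{-2,0\}$ and $V=\{0,4\}$, so that $V-U=\{0,2,4,6\}$. The search in the proof of Lemma 7 starts at $(i,j)=(0,0)$ and compares $v_{j+1}-u_{i+1}$ with $s$. It increases $j$ if this difference is smaller than $s$, and $i$ if it is larger. It succeeds as soon as one index reaches $2$. Table 2 lists the outcomes.

**Table 2.** The alternating search for integer displacements $s$.

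| $s$ | States after $(0,0)$ | Perfect matching |
|---|---|---|
| 0 | $(1,0)$ | no |
| 1 | $(1,0),(1,1),(2,1)$ | yes |
| 2 | none | no |
| 3 | $(0,1),(1,1),(2,1)$ | yes |
| 4 | $(0,1),(1,1)$ | no |
| 5 | $(0,1),(1,1),(1,2)$ | yes |
| 6 | $(0,1)$ | no |

More generally, let $N=2m$ and take

$$U=\{-2y:0\le y<m\},\qquad V=\{2mx:0\le x<m\}.$$

Then $V-U=\{0,2,\dots,2m^2-2\}$. Place one such vernier on each line $\ell_\mu$ and add the anchors, for a total of $n=O(m)$ points.

By Lemmas 6 and 7, a motion with bottleneck value at most $1$ has no coordinate $s_\mu(g)$ in $V-U$. On the other hand, every vector of odd integers between $1$ and $2m^2-3$ is realized within $0.01$ by such a motion. These motions therefore form $\Omega(n^{2D})$ connected components. This statement needs no complexity assumption.

## 5. Future research

For translations of the plane, the exponent lies between $4$ and $2+\omega$, and we have not determined it. The excess in Theorem 5 comes from about $n^2$ eliminations on matrices of order $n$. It would be interesting to know whether geometry can make these cheaper.

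Algorithm 1 applies to other rationally parametrized families of maps, such as similarities. The verniers, however, rely on lengths being preserved, so a matching lower bound for such families needs a new gadget. A deterministic algorithm with the same exponents, and one whose number of arithmetic operations does not depend on $L$, are also open.
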